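# The Iteration Complexity of Complete DCA for Difference of Submodular Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The complete DC algorithm (CDCA) minimizes a difference of submodular functions by choosing the best subgradient at every iteration. It is known to reach an $\epsilon$-strong local minimum within $\Delta/\epsilon$ iterations, where $\Delta$ is the initial optimality gap. We determine how far this bound can be improved. On $d$ elements, the worst-case number of iterations of unregularized CDCA is
$$\min\Big\{\lceil \Delta/\epsilon\rceil-1,\ (1+o(1))\tbinom{d}{\lfloor d/2\rfloor}\Big\}.$$
The lower bound holds for every decomposition of the objective, every amount of regularization, and more generally every method that minimizes submodular majorants. Rounding and inexact steps gain at most a factor of two. The main ingredient is a result in extremal set theory: the longest fence in the Boolean lattice is asymptotically as large as its largest antichain. We also prove exponential lower bounds for random starting sets and for explicit quadratic objectives.

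## 1 Introduction

The subject of this paper is the problem
$$\min_{X\subseteq V}F(X):=G(X)-H(X),\tag{1}$$
in which $G$ and $H$ are normalized submodular functions on a set $V$ of $d$ elements. We write $F^\star$ for its optimal value. Every normalized set function has such a difference of submodular (DS) decomposition (Narasimhan & Bilmes, 2005). Problem (1) is inapproximable (Iyer & Bilmes, 2012), so algorithms for it aim at local guarantees.

The submodular-supermodular procedure (SubSup) of Narasimhan & Bilmes (2005) repeatedly replaces $H$ by a modular lower bound and minimizes the result. El Halabi et al. (2023) identified it as an instance of the DC algorithm (DCA) for differences of convex functions. They then applied the complete form of DCA (Pham Dinh & El Bernoussi, 1988), which optimizes over the modular lower bound. Started at $X^0$, this algorithm needs at most $\Delta/\epsilon$ iterations, where $\Delta=F(X^0)-F^\star$, to reach a set that no subset or superset improves by more than $\epsilon$.

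The bound $\Delta/\epsilon$ uses only that the objective decreases, as Orfanides et al. (2025) note for DCA. One might hope for much more from CDCA, which searches an exponentially large neighbourhood at every iteration. The known negative results do not exclude this. Byrnes (2015) exhibited runs of SubSup with $\Omega(2^d)$ iterations, but we will see that such runs are impossible with optimal subgradients. Computational hardness does not bound the number of iterations either, because a single iteration of CDCA is NP-hard.

We determine the worst case, including its leading constant. Let
$$W_d=\binom d{\lfloor d/2\rfloor}=\big(\sqrt{2/\pi}+o(1)\big)\,2^d/\sqrt d .$$
Our contributions are as follows.

- We show that the longest fence of subsets of $V$, that is, the longest induced path in the comparability graph of $2^V$, has $(1+o(1))W_d$ members (Theorem 3.3).
- We show that unregularized CDCA with integral iterates takes $\min\{\lceil\Delta/\epsilon\rceil-1,(1+o(1))W_d\}$ iterations in the worst case (Corollary 4.6).
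- We show that no choice of subgradients, decompositions or regularization does better, even if it changes at every iteration. Rounding and inexact steps save at most a factor of two (Theorem 4.5).
- We prove lower bounds of order $W_d$ from a random starting set and, under regularization, from the empty set. We also give explicit quadratic instances that need exponentially many iterations (Propositions 4.7–4.9).

### 1.1 Additional related work

Worst-case rates of DCA for general continuous problems were studied by Abbaszadehpeivasti et al. (2021) and Gratton & Toint (2026). These works do not treat Lovász extensions or the complete form. Letting an objective decrease along a long induced path is a familiar device in local search (Horn et al., 1994). In the hypercube graph such paths are called snakes, and they can have length $\Omega(2^d)$ (Evdokimov, 1969; Wojciechowski, 1989). A snake does not suffice against CDCA, which can jump between comparable sets at any distance.

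The closest combinatorial results are those of Katona & Nagy (2015) and Dove & Griggs (2015). They determined asymptotically how many mutually incomparable copies of a *fixed* poset fit in $2^V$. In particular, such copies of a fixed fence can cover $(1-o(1))W_d$ sets. We start from their packing. The new step is to connect the exponentially many pieces into one fence while losing only a vanishing fraction of the sets. To our knowledge, the asymptotic length of the longest fence was not known.

## 2 Preliminaries

**Notation.** Two sets are *comparable* if one contains the other. We write $\mathbb 1_X$ for the indicator vector of $X$, $s(X)=\sum_{i\in X}s_i$ for $s\in\mathbb R^d$, and $\|\cdot\|$ for the Euclidean norm.

The *level sets* of $x\in[0,1]^d$ are the sets $\{x>t\}=\{i:x_i>t\}$ with $t\in[0,1)$. Each of them occurs on an interval of positive length. A *prefix* of $x$ is an initial segment of some ordering of $V$ along which $x$ is non-increasing. Every level set is a prefix, and every prefix is comparable with every level set.

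**DS minimization.** A set function $Q$ is *normalized* if $Q(\emptyset)=0$. It is *submodular* if $Q(X\cup Y)+Q(X\cap Y)\le Q(X)+Q(Y)$ for all $X,Y$. Its Lovász extension on $[0,1]^d$ is
$$q_L(x)=\int_0^1Q(\{x>t\})\,dt,$$
and we define $f_L,g_L,h_L$ in the same way.

**Definition 2.1** (El Halabi et al., 2023). A set $X$ is an *$\epsilon$-strong local minimum* of $F$ if $F(X)\le F(Y)+\epsilon$ for every $Y$ comparable with $X$.

The operation $\mathrm{Round}_F(x)$ sorts $x$, breaking ties arbitrarily, and returns an initial segment with the least value of $F$. This value is at most that of every level set, and hence at most $f_L(x)$. We use the following standard facts (Bach, 2013).

**Proposition 2.2.** *Let $H$ be normalized and submodular, and let $B(H)=\{s: s(V)=H(V),\ s(Y)\le H(Y)\text{ for all }Y\}$.*

a) *We have $h_L(x)=\max_{s\in B(H)}\langle s,x\rangle$. This formula extends $h_L$ to $\mathbb R^d$, and $\partial h_L(x)$ is its set of maximizers.*

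b) *For every ordering of $V$, some $s\in B(H)$ agrees with $H$ on all initial segments.*

**DC programming.** El Halabi et al. (2023) apply DCA to $g-h$, where $h=h_L+\frac\rho2\|\cdot\|^2$, the function $g$ is $g_L+\frac\rho2\|\cdot\|^2$ restricted to $[0,1]^d$, and $\rho\ge0$. At the iterate $x^k$, put
$$\phi_s(z)=g_L(z)-\langle s,z\rangle+\tfrac\rho2\|z-x^k\|^2 .$$
DCA picks any $s^k\in\partial h_L(x^k)$ and computes an $\epsilon_x$-minimizer $z^k$ of $\phi_{s^k}$ on $[0,1]^d$. CDCA picks
$$s^k\in\operatorname*{argmin}_{s\in\partial h_L(x^k)}\ \min_{z\in[0,1]^d}\phi_s(z).\tag{2}$$
This is their rule of minimizing $\langle y,x^k\rangle-g^*(y)$ over $y\in\partial h(x^k)$. Indeed, for $y=\rho x^k+s$ that quantity equals $h(x^k)+\min_z\phi_s(z)$.

The next iterate is $x^{k+1}=z^k$, or $x^{k+1}=\mathbb 1_{\mathrm{Round}_F(z^k)}$ in the rounded variants DCAR and CDCAR. Our results hold however ties are broken.

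An iteration is *successful* if $f_L(x^k)-f_L(x^{k+1})>\epsilon$. A run stops at its first unsuccessful iteration, and its *length* is the number of successful ones.

*Integral CDCA* means CDCA with $\rho=0$ and iterates $x^k=\mathbb 1_{X^k}$, obtained either by choosing $z^k$ integral or by rounding. We call it *exact* if $\epsilon_x=0$ and $x^{k+1}=z^k$. Integral CDCA stops at an $(\epsilon+\epsilon_x)$-strong local minimum (El Halabi et al., 2023, Theorem 4.3 and Corollary 4.4).

## 3 Long Fences in the Boolean Lattice

In this section we solve the extremal problem that governs the length of a run.

**Definition 3.1.** A *fence* is a sequence of distinct sets $S_0,\dots,S_N$ such that, for $i\ne j$, the sets $S_i$ and $S_j$ are comparable if and only if $|i-j|=1$. We write $\ell(d)$ for the largest number of members of a fence in $2^V$.

An upper bound of the form $(1+O(1/d))W_d$ follows from De Bonis & Katona (2007). We derive an explicit version by the chain argument of Lubell (1966).

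**Proposition 3.2.** *Let $d\ge2$. If every member of $\mathcal F\subseteq2^V$ is comparable with at most two others, then $|\mathcal F|\le\frac{d+1}{d-1}W_d$.*

*Proof.* If $\mathcal F$ contains $\emptyset$ or $V$, then $|\mathcal F|\le3$ and the bound holds. Otherwise, take a uniformly random maximal chain. It contains $A$ with probability $p(A)=1/\binom d{|A|}\ge1/W_d$.

For members $A\subsetneq B$, let $p(A,B)$ be the probability that it contains both. Then $p(A,B)\le p(A)/(d-|A|)$ and $p(A,B)\le p(B)/|B|$. Since $d-|A|+|B|\ge d+1$, we get $p(A,B)\le(p(A)+p(B))/(d+1)$. Bonferroni's inequality now gives
$$1\ge\sum_Ap(A)-\sum_{A\subsetneq B}p(A,B)\ge\Big(1-\frac2{d+1}\Big)\sum_Ap(A)\ge\frac{d-1}{d+1}\cdot\frac{|\mathcal F|}{W_d}.\qquad\square$$

A single fence attains this bound asymptotically.

**Theorem 3.3.** *As $d\to\infty$, we have $\ell(d)=(1+o(1))W_d$.*

*Proof sketch.* Following Katona & Nagy (2015), we almost cover a cube of constant dimension by an ordered list of short fences. We give each fence a choice of many possible ends, called ports.

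We then add $n$ coordinates. Each fence is copied onto all $k$-subsets of the new coordinates, and the copies are joined along a Hamilton path of single swaps. The port used for a join records which pair was swapped, and this prevents unwanted inclusions. The step needs $n^2$ ports and creates at least $2^{n/4}$, so it can be repeated with rapidly growing $n$.

After a few steps, all $d$ coordinates are used and only $d^{o(1)}$ fences remain. We place these at different heights near the middle, which makes them mutually incomparable, and link them through a small reserved region. The full proof is in Appendix A. $\square$

## 4 Iteration Complexity of CDCA

We now show that the worst-case length of a run is determined by the bounds of Section 3.

**Upper bound.** One iteration does at least as well as moving to the best comparable set.

**Lemma 4.1.** *In integral CDCA, let $Q=G-s^k$. Then $F(X^{k+1})\le\min Q+\epsilon_x$, and $\min Q\le F(Y)$ for every $Y$ comparable with $X^k$.*

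*Proof.* Since $s^k\in B(H)$, we have $Q\ge F$. Hence $F(X^{k+1})\le f_L(z^k)\le q_L(z^k)\le\min Q+\epsilon_x$. By Proposition 2.2, some $s\in B(H)$ agrees with $H$ on both $X^k$ and $Y$. Then $s\in\partial h_L(x^k)$, so (2) gives $\min Q\le\phi_s(\mathbb 1_Y)=F(Y)$. $\square$

**Theorem 4.2.** *If $d\ge2$ and $0\le\epsilon_x\le\epsilon$, then every run of integral CDCA has length at most $\frac{d+1}{d-1}W_d-1$.*

*Proof.* Let $K$ be the length. The sets $X^0,\dots,X^K$ are distinct. For $k+2\le j\le K$, we have $F(X^j)<F(X^{k+1})-\epsilon_x$. By Lemma 4.1, $X^j$ is not comparable with $X^k$. Now apply Proposition 3.2. $\square$

**Lower bound.** We prove the matching bound for a class of methods that does not depend on a decomposition of $F$.

**Definition 4.3.** A point $z$ is obtained from $x$ by a *majorization step with error $\epsilon_x$* if it is an $\epsilon_x$-minimizer of $q_L+\frac\rho2\|\cdot-x\|^2$ on $[0,1]^d$, for some $\rho\ge0$ and some submodular $Q\ge F$ with $q_L(x)=f_L(x)$.

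A *majorization method* obtains $z^k$ from $x^k$ by such a step. It sets $x^{k+1}=z^k$, or *rounds* by taking the indicator vector of any prefix of $z^k$. It continues only while $f_L$ decreases.

The choices of $Q$ and $\rho$ may change at every iteration, and may use full knowledge of $F$ and unlimited computation. Taking $Q=G-s^k$ shows that SubSup, DCA, DCAR, CDCA and CDCAR are majorization methods. This remains true when they try many subgradients or solve (2) approximately. The class also contains the modular-modular procedure of Iyer & Bilmes (2012) and, for set functions, DCA with local search (Orfanides et al., 2025).

**Definition 4.4.** Let $S_0,\dots,S_N$ be a fence of nonempty sets with $N\ge1$, and let $\Delta>0$. A *fence function* is a normalized $F$ with
$$F(S_i)=-3\Delta-i\Delta/N\quad(0\le i\le N),\qquad F(X)\ge-\Delta\quad\text{for all other }X.$$

For example, $F$ may vanish off the fence. We have $F(S_0)-F^\star=\Delta$. For $\epsilon<\Delta/N$, the only $\epsilon$-strong local minimum with value at most $F(S_0)$ is $S_N$.

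**Theorem 4.5.** *Let $F$ be a fence function, and run any majorization method from $x^0=\mathbb 1_{S_0}$.*

a) *If $\epsilon_x=0$ and the method does not round, then every level set of $x^k$ is some $S_i$ with $i\le k$. Hence $f_L(x^k)-F^\star\ge(1-k/N)\Delta$.*

b) *If $\epsilon_x\le\Delta/2$, with or without rounding, then no $S_i$ with $i>2k$ is a level set of $x^k$. Hence $f_L(x^k)-F^\star\ge(1-2k/N)\Delta$.*

c) *For every DS decomposition of $F$ and every $\epsilon<\Delta/N$, exact integral CDCA has $X^k=S_k$ for all $k\le N$, and its run has length $N$.*

*Proof sketch.* A majorization step splits into one submodular minimization per level. Suppose it replaces the level set $X$ by $Y$. Submodularity of the majorant gives $F(X\cup Y)+F(X\cap Y)\le2F(X)$, up to an error term. If $X$ is on the fence, this forces both $X\cup Y$ and $X\cap Y$ onto the fence. A fence contains no chain of three sets, so $Y$ is comparable with $X$. See Appendix B.1. $\square$

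Our main result follows.

**Corollary 4.6.** *Let $d\ge3$ and $\Delta>\epsilon\ge0$. Let $T$ be the largest length of a run of exact integral CDCA, over all instances on $d$ elements and all $X^0$ with $F(X^0)-F^\star\le\Delta$. Then, with $\Delta/0=\infty$,*
$$\min\{\lceil\Delta/\epsilon\rceil,\ \ell(d)\}\ \le\ T+1\ \le\ \min\Big\{\lceil\Delta/\epsilon\rceil,\ \tfrac{d+1}{d-1}W_d\Big\}.$$
*In particular, $T=\min\{\lceil\Delta/\epsilon\rceil-1,(1+o(1))W_d\}$ as $d\to\infty$, uniformly in $\Delta$ and $\epsilon$.*

*Proof.* A run of length $K$ satisfies $K\epsilon<\Delta$. Together with Theorem 4.2, this gives the upper bound.

We have $\ell(d)\ge5$, so a longest fence does not contain $\emptyset$. Keep its first $N+1=\min\{\lceil\Delta/\epsilon\rceil,\ell(d)\}$ members. Then $\epsilon<\Delta/N$, and Theorem 4.5c gives the lower bound. The last claim follows from Theorem 3.3. $\square$

Thus the bound of El Halabi et al. (2023) is attained exactly, already for $d=O(\log(\Delta/\epsilon))$. Theorem 4.5 also shows that CDCA is worst-case optimal for reaching a strong local minimum from a given start. It is optimal up to a factor $1+o(1)$ among majorization methods with exact unrounded steps, and up to a factor $2+o(1)$ among those covered by part b.

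**Effect of initialization.** The starting set matters. Every set is comparable with $\emptyset$, so exact integral CDCA started there solves (1) in one iteration. In that case, subproblem (2) is the original problem. However, slow convergence can occur from almost all starting sets.

**Proposition 4.7.** *Fix an integer $b\ge2$ and let $\epsilon=0$. For all large $d$, there is an $F$ with the following property. For every DS decomposition, and for at least a fraction $1-3\cdot2^{-b}$ of all starting sets, exact integral CDCA has length at least $(1-o(1))4^{-b}W_d$.*

*Proof sketch.* We reserve $2b$ coordinates so that most sets are incomparable with the main part of the fence. A few extra sets lead them to its beginning. See Appendix B.2. $\square$

**Effect of regularization.** With any positive regularization, starting at $\emptyset$ no longer guarantees fast convergence.

**Proposition 4.8.** *Let $\rho>0$ and $\epsilon=\epsilon_x=0$. For all large $d$, there is an $F$ such that, for every DS decomposition, CDCAR started at $\emptyset$ has length at least $(\frac18-o(1))W_d$.*

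*Proof sketch.* We use a fence whose first member is its only singleton. The quadratic term makes the first step prefer this singleton to the global minimizer. See Appendix B.3. $\square$

**Quadratic objectives.** The functions above are given by tables of values. Exponentially long runs also occur for objectives with short descriptions.

**Proposition 4.9.** *Let $\epsilon=0$ and $d=16m+8$ with $m\ge1$. There are a starting set and an explicit quadratic $F$, with integer coefficients of $O(d)$ bits, on which exact integral CDCA has length $\Omega(3^{d/16})$ for every DS decomposition.*

*Proof sketch.* We encode each vertex of a Max-Cut instance by two elements, so that two iterations simulate one improving flip. We then use the instances of Michel & Scott (2024). See Appendix B.4. $\square$

## 5 Conclusion

The $O(1/k)$ rate of CDCA for DS minimization is exact for $(1-o(1))W_d$ iterations, and without regularization no integral run with $\epsilon_x\le\epsilon$ is asymptotically longer. Choosing optimal subgradients therefore saves only a factor of order $\sqrt d$ over visiting every set. Other decompositions, regularization and rounding cannot reduce the order of this worst case.

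Our upper bound is proved only for $\rho=0$, and we do not know whether CDCAR with $\rho>0$ can exceed it. Our lower bound does not cover methods that extrapolate between iterates or use supermodular majorants.

## A Proofs of Section 3

We use one external result. The *basis graph* of a matroid joins two bases when they differ by a single swap.

**Theorem A.1** (Naddef & Pulleyblank, 1981). *The basis graph of a matroid either is a hypercube or has a Hamilton path between any two distinct vertices.*

The basis graphs used below contain triangles, so the second alternative holds for them.

**Definition A.2.** A *bundle of length $L$* on a finite set $C$ is a family $\mathcal B\subseteq2^C$ with at least two distinguished, pairwise incomparable members, called *ports*. We require that any two distinct ports are the ends of a fence in $\mathcal B$ that has at least $L$ members and has no inner member contained in a port.

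A *stack* on $C$ is a sequence of bundles $\mathcal B_1,\dots,\mathcal B_m$ such that, for $p<q$, no member of $\mathcal B_q$ is contained in a member of $\mathcal B_p$. Its *density* is $2^{-|C|}\sum_pL_p$, where $L_p$ is the length of $\mathcal B_p$.

Containment includes equality throughout. For a subset $Y$ of a disjoint union $C\cup R$, we call $Y\cap C$ its $C$-part and $Y\cap R$ its $R$-part.

### A.1 An initial stack

The second half of the next proof is the ordering argument of Katona & Nagy (2015, Lemma 3.2).

**Lemma A.3.** *For every integer $\nu\ge2$ and every $\eta>0$, there is a stack of density at least $1-\eta$ whose bundles have $\nu$ ports each.*

*Proof.* Form a graph on a vertex set $D$ from a path $v_1,\dots,v_J$ with $J\ge2$, together with $\nu$ further vertices, each adjacent to $v_1$ and $v_J$. Let $\mathcal S\subseteq2^D$ consist of all singletons and all edges, so that $|\mathcal S|=2J+3\nu-1$.

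The vertices and edges of any path, listed alternately, form a fence. Any two of the further vertices are joined by a path through $v_1,\dots,v_J$. Hence $\mathcal S$ is a bundle of length $2J+3$ whose ports are the $\nu$ further singletons.

Define $\pi:2^D\to\mathbb Z$ as follows. Put $\pi(\emptyset)=0$ and $\pi=1$ on $\mathcal S$, and number the remaining sets $2,3,\dots$ in order of non-decreasing size. Since $\mathcal S\cup\{\emptyset\}$ is closed under taking subsets, $\pi$ is monotone under inclusion. Let $\pi':2^D\to\mathbb Z$ be any injective monotone map.

Let $C$ consist of $u$ disjoint copies of $D$, and write its subsets as $Y=(Y_1,\dots,Y_u)$. If some $Y_i$ lies in $\mathcal S$, take the first such $i$ and put
$$\mathrm{key}(Y)=\big(\pi(Y_1),\dots,\pi(Y_i),\pi'(Y_{i+1}),\dots,\pi'(Y_u)\big).$$
The key determines $i$, as the position of its first entry equal to $1$. It also determines $Y_j$ for all $j\neq i$. So the sets with a given key form a copy of the bundle $\mathcal S$. Order these bundles lexicographically by key.

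Suppose that $Y'\subseteq Y$ have different keys. At the first position where the keys differ, both use the same map, $\pi$ or $\pi'$. By monotonicity, $\mathrm{key}(Y')<\mathrm{key}(Y)$. The bundles therefore form a stack. Its density is
$$\frac{2J+3}{2J+3\nu-1}\Big(1-\big(1-|\mathcal S|2^{-|D|}\big)^u\Big).$$
Choose $J$ large, and then $u$ large. $\square$

### A.2 Joining copies of a bundle

Joining copies along a Hamilton path is a classical way to build snakes (see Wojciechowski, 1989). Here we choose the ports so that it yields a fence.

**Lemma A.4.** *Let $\mathcal B$ be a bundle of length $L$ on $C$, and let $R$ be an $n$-element set disjoint from $C$. Let $\mathcal P$ be a set of $\binom n2+1$ ports, one of which is called $P_*$. Let $Z_0,\dots,Z_M$, with $M\ge1$, be distinct $k$-subsets of $R$ such that consecutive ones differ by a swap.*

*Then there is a fence from $P_*\cup Z_0$ to $P_*\cup Z_M$ with at least $(M+1)L$ members, all with $C$-part in $\mathcal B$, such that:*

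a) *The $C$-part of every inner member either belongs to $\mathcal P\setminus\{P_*\}$ or is contained in no port of $\mathcal B$. In particular, it is not contained in $P_*$.*

b) *The $R$-part of every member is some $Z_j$ or some $Z_{j-1}\cup Z_j$. In the second case, its $C$-part belongs to $\mathcal P$.*

*Proof.* Index the ports in $\mathcal P\setminus\{P_*\}$ as $P_e$, where $e$ ranges over the $2$-subsets of $R$. For $1\le j\le M$, let $e_j$ be the symmetric difference of $Z_{j-1}$ and $Z_j$. Put $e_0=e_{M+1}=*$. Since the $Z_j$ are distinct and $M\ge1$, we have $e_j\ne e_{j+1}$ for $0\le j\le M$.

Let $\Phi_j$ be the fence from $P_{e_j}$ to $P_{e_{j+1}}$ given by Definition A.2. Let $\Phi_j'$ be obtained by adding $Z_j$ to each of its members, and put $U_j=P_{e_j}\cup Z_{j-1}\cup Z_j$. Consider the sequence
$$\Phi_0',\ U_1,\ \Phi_1',\ U_2,\ \dots,\ U_M,\ \Phi_M'.$$
It has the required size and satisfies a and b. Consecutive members are distinct and comparable. We check that there are no other inclusions.

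Members of different $\Phi_j'$ are incomparable, because their $R$-parts are distinct $k$-sets. No $U_j$ is contained in a member of any $\Phi_i'$, because its $R$-part has $k+1$ elements.

Suppose that $X\cup Z_i\subseteq U_j$ with $X\in\Phi_i$. Then $X\subseteq P_{e_j}$, so $X$ is an end of $\Phi_i$. Since ports are incomparable, $X=P_{e_j}$. Thus $e_j\in\{e_i,e_{i+1}\}$, and so $Z_i$ contains exactly one element of $e_j$. Now $Z_i$ is a $k$-subset of the $(k+1)$-set $Z_{j-1}\cup Z_j$, which contains $e_j$. The one missing element must lie in $e_j$, so $i\in\{j-1,j\}$. Hence $X\cup Z_i$ is one of the two neighbours of $U_j$ in the sequence.

Finally, if $U_i\subseteq U_j$, then both neighbours of $U_i$ are contained in $U_j$. By the previous paragraph, $i=j$. $\square$

The next lemma increases the number of ports exponentially at a small cost in density.

**Lemma A.5.** *Let $n\ge4$. Suppose $C$ carries a stack of density $\theta$ with $m$ bundles, each having at least $n^2$ ports. Let $R$ be an $n$-element set disjoint from $C$. Then $C\cup R$ carries a stack of density at least $\theta(1-4/n)$ with at most $mn$ bundles, each having at least $2^{n/4}$ ports.*

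*Proof.* In each bundle $\mathcal B_p$, choose two disjoint sets $\mathcal P_p^0,\mathcal P_p^1$ of $\binom n2+1$ ports. For each integer $k\in[n/4,3n/4]$, we build a bundle $\mathcal B_{p,k}$ from $\mathcal P=\mathcal P_p^{k\bmod2}$ and a fixed $P_*\in\mathcal P$.

Its ports are the sets $P_*\cup Z$ with $Z\subseteq R$ and $|Z|=k$. There are $\binom nk\ge2^{\min(k,n-k)}\ge2^{n/4}$ of them. For any two distinct such $Z$, Theorem A.1 for the uniform matroid gives a swap path between them through all $k$-subsets of $R$. Apply Lemma A.4 to each of these paths, and let $\mathcal B_{p,k}$ be the union of the resulting fences. By Lemma A.4a, this is a bundle of length $L_p\binom nk$.

Order the new bundles lexicographically by $(p,k)$. Suppose that $Y'\in\mathcal B_{p',k'}$ is contained in $Y\in\mathcal B_{p,k}$, where $(p,k)<(p',k')$. Comparing $C$-parts gives $p'=p$, so $k'>k$. Comparing $R$-parts and using Lemma A.4b gives $k'=k+1$ and $Y\cap C\in\mathcal P_p^{k\bmod2}$.

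Thus $Y'\cap C$ is contained in a port of $\mathcal B_p$. It then belongs to $\mathcal P_p^{k'\bmod2}$, by Lemma A.4a if $Y'$ is an inner member and by definition if it is an end. So one port of $\mathcal B_p$ is contained in a different one, which is impossible. The new bundles therefore form a stack.

By Chebyshev's inequality, $2^{-n}\sum_{n/4\le k\le3n/4}\binom nk\ge1-4/n$. This gives the density. $\square$

### A.3 From a stack to one fence

As in Katona & Nagy (2015), we separate the bundles by assigning them decreasing heights. We also reserve a region through which they can be linked.

**Lemma A.6.** *Let $\tau\ge3$ be an integer and let $n\ge12(m+\tau)$. Suppose $C$ carries a stack of density $\theta$ with $m$ bundles, each having at least $n^2$ ports. Then*
$$\ell(|C|+n)\ge(1-\tau2^{1-\tau})\,\theta\,2^{|C|}\binom n{\lfloor n/2\rfloor-3m}.$$

*Proof.* Let $R$ be an $n$-element set disjoint from $C$. Fix a $\tau$-subset $R_0\subseteq R$ and distinct *labels* $a_0,\dots,a_m\in R\setminus R_0$. At least $n/2$ elements of $R$ are neither labels nor in $R_0$. For $1\le p\le m$, put $k_p=\lfloor n/2\rfloor-3p$, so that $k_p>\tau+1$, and let
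$$\mathcal Z_p=\{Z\subseteq R:\ |Z|=k_p,\ |Z\cap R_0|\le\tau-2\}.$$
A random $k_p$-subset of $R$ contains a given $(\tau-1)$-set with probability at most $2^{1-\tau}$. Hence $|\mathcal Z_p|\ge(1-\tau2^{1-\tau})\binom n{k_p}$.

*One fence per bundle.* The family $\mathcal Z_p$ is the set of bases of a truncated partition matroid. Its basis graph contains a triangle: fix $k_p-1$ elements outside $R_0$, and add any one of three further elements outside $R_0$.

Choose $Z_p^-,Z_p^+\in\mathcal Z_p$, each with exactly $\tau-2$ elements of $R_0$. Choose them so that $a_{p-1}$ is the only label in $Z_p^-$ and $a_p$ is the only label in $Z_p^+$. Theorem A.1 and Lemma A.4 give a fence $\Phi_p$ from $P_p\cup Z_p^-$ to $P_p\cup Z_p^+$, where $P_p$ is a port of $\mathcal B_p$. It has at least $L_p|\mathcal Z_p|$ members. By Lemma A.4b, each member has at most $\tau-1$ elements of $R_0$.

Extend $\Phi_p$ at its two ends by the *caps* $\Gamma_p^\pm=P_p\cup Z_p^\pm\cup R_0$. A cap contains $R_0$, so it is contained in no member of $\Phi_p$. By Lemma A.4a, it contains no inner member of $\Phi_p$. Because of the labels, it contains neither the opposite end nor the opposite cap. The extended sequence $\bar\Phi_p$ is therefore a fence.

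*Different fences are incomparable.* Members of $\bar\Phi_p$ have $C$-part in $\mathcal B_p$, and $R$-part of size between $k_p$ and $k_p+2$. Let $p<q$. No member of $\bar\Phi_q$ is contained in a member of $\bar\Phi_p$, by the stack property. No member of $\bar\Phi_p$ is contained in a member of $\bar\Phi_q$, because $k_p>k_q+2$.

*Linking.* For $1\le p<m$, insert the set $R_0\cup\{a_p\}$ between $\bar\Phi_p$ and $\bar\Phi_{p+1}$. The inserted sets are pairwise incomparable. They contain no member of any $\bar\Phi_q$, since $\tau+1<k_q$. The only members that contain $R_0\cup\{a_p\}$ are the caps with label $a_p$, namely its neighbours $\Gamma_p^+$ and $\Gamma_{p+1}^-$.

The whole sequence is thus a fence. It has at least $\sum_pL_p|\mathcal Z_p|$ members, which gives the claim. $\square$

### A.4 Proof of Theorem 3.3

The upper bound follows from Proposition 3.2. For the lower bound, fix $\eta\in(0,1)$ and an integer $\tau\ge3$ with $\tau2^{1-\tau}\le\eta$. Put $\lambda(n)=\lceil8\log_2n\rceil$, so that $2^{\lambda(n)/4}\ge n^2$. Fix $n_0\ge8/\eta$ such that $\lambda(n)\le n/2$ for all $n\ge n_0$.

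For large $d$, take the terms of the sequence $\lambda(d),\lambda(\lambda(d)),\dots$ that precede its first term below $n_0$. List them in increasing order as $n_1<\dots<n_r=\lambda(d)$. Then $n_1\ge n_0$, and for $1\le i<r$,
$$n_1^2\le2^{n_0/4},\qquad n_{i+1}\ge2n_i,\qquad n_{i+1}^2\le2^{n_i/4},\qquad d^2\le2^{n_r/4}.$$

Start from the stack of Lemma A.3 with $\nu=\lceil2^{n_0/4}\rceil$. Its ground set and its number of bundles depend only on $\eta$. Apply Lemma A.5 with $n_1,\dots,n_r$ in turn. The inequalities above ensure that there are enough ports at every step.

We obtain a stack on a set $C$ in which every bundle has at least $d^2$ ports. Since $\sum_{i=1}^r4/n_i\le8/n_0\le\eta$, its density is at least $(1-\eta)^2$. Since $\sum_{i=1}^rn_i\le2n_r$, we have $|C|=O(\log d)$. Since $r\le\log_2n_r$, its number of bundles is
$$m=O(n_r^{\,r})=\exp\big(O((\log\log d)^2)\big)=o(\sqrt d).$$

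Apply Lemma A.6 with $n=d-|C|$. As $m=o(\sqrt n)$, we have $\binom n{\lfloor n/2\rfloor-3m}=(1-o(1))W_n$. Also $2^{|C|}W_n\ge W_d$, because $W_{j+1}\le2W_j$ for all $j$. Therefore
$$\ell(d)\ge(1-\eta)^3(1-o(1))W_d.$$
Since $\eta$ was arbitrary, the theorem follows. $\square$

## B Proofs of Section 4

### B.1 Proof of Theorem 4.5

We need two lemmas. The first rests on the standard level-set decomposition of proximal problems (Chambolle & Darbon, 2009; Bach, 2013), whose proof we include.

**Lemma B.1.** *Let $F$ be any set function, and let $z$ be obtained from $x$ by a majorization step with error $\epsilon_x$. There is a function $e\ge0$ with $\int_0^1e(t)\,dt\le\epsilon_x$ such that, for every $t\in[0,1)$, the sets $X=\{x>t\}$ and $Y=\{z>t\}$ satisfy*
$$F(Y)\le F(X)+e(t),\qquad F(X\cup Y)+F(X\cap Y)\le2F(X)+e(t).\tag{3}$$

*Proof.* Put $\Psi_t(A)=Q(A)+\rho\sum_{i\in A}(t-x_i)$. For every $w\in[0,1]^d$,
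$$\int_0^1\Psi_t(\{w>t\})\,dt=q_L(w)+\tfrac\rho2\|w-x\|^2-\tfrac\rho2\|x\|^2.\tag{4}$$
The function $\Psi_t$ is submodular, so it has a smallest minimizer $A_t$. For $t<u$, the function $\Psi_u-\Psi_t$ is monotone under inclusion. Hence
$$\Psi_u(A_u\cap A_t)-\Psi_u(A_u)\le\Psi_t(A_u\cap A_t)-\Psi_t(A_u)\le\Psi_t(A_t)-\Psi_t(A_u\cup A_t)\le0,$$
and so $A_u\subseteq A_t$. Consequently, some $w\in[0,1]^d$ has $\{w>t\}=A_t$ for all but finitely many $t$. The minimum of (4) is therefore $\int_0^1\Psi_t(A_t)\,dt$. It follows that $e(t):=\Psi_t(\{z>t\})-\Psi_t(A_t)$ is non-negative and has integral at most $\epsilon_x$.

We have $\Psi_t(Y)\le\Psi_t(X)+e(t)$, and $X$ minimizes $A\mapsto\sum_{i\in A}(t-x_i)$. Hence $Q(Y)\le Q(X)+e(t)$. Since $Q\ge F$ and $q_L(x)=f_L(x)$, the functions $Q$ and $F$ agree on every level set of $x$. Both inequalities in (3) now follow from $F\le Q$ and the submodularity of $Q$. $\square$

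For a fence function, let $\iota(x)$ be the largest $i$ such that $S_i$ is a level set of $x$.

**Lemma B.2.** *Let $F$ be a fence function, and let $z$ be obtained from $x$ by a majorization step with error $\epsilon_x$.*

a) *If $\epsilon_x=0$ and all level sets of $x$ lie on the fence, then every level set of $z$ is some $S_j$ with $j\le\iota(x)+1$.*

b) *If $\epsilon_x\le\Delta/2$ and $f_L(x)\le-3\Delta$, then $\iota(x)$ is defined, and no $S_j$ with $j>\iota(x)+2$ is a prefix of $z$.*

*Proof.* Consider a level $t$ with $X=\{x>t\}=S_i$ and $e(t)<\Delta$. We claim that $Y=\{z>t\}$ equals $S_j$ for some $j\le i+1$.

By (3), $F(Y)<-2\Delta$, so $Y$ lies on the fence. Suppose that $Y$ is incomparable with $X$. Then $X\cap Y\subsetneq X\subsetneq X\cup Y$. A fence contains no chain of three sets, so $X\cap Y$ or $X\cup Y$ lies off the fence. This gives $F(X\cup Y)+F(X\cap Y)\ge-5\Delta$. But $2F(X)+e(t)<-5\Delta$, contradicting (3). So $Y$ is comparable with $S_i$, which proves the claim.

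a) Here $e=0$ almost everywhere. Every level set of $z$ occurs on an interval of positive length, so the claim applies to each of them.

b) Let $\mu$ be the measure of the set of $t$ for which $\{x>t\}$ lies on the fence. Then $-3\Delta\ge f_L(x)\ge-4\Delta\mu-\Delta(1-\mu)$, so $\mu\ge2/3$. One of these levels has $e(t)\le\epsilon_x/\mu<\Delta$. By the claim, $z$ has a level set $S_j$ with $j\le\iota(x)+1$. Every prefix of $z$ is comparable with $S_j$, which proves b. $\square$

*Proof of Theorem 4.5.* Part a follows from Lemma B.2a by induction.

For part b, every iterate from which a step is taken satisfies $f_L(x^k)\le f_L(x^0)=-3\Delta$. With or without rounding, every level set of $x^{k+1}$ is a prefix of $z^k$. Lemma B.2b and induction give the statement on level sets. In both parts, the bound on $f_L(x^k)$ follows by integrating $F$ over the level sets.

For part c, suppose that $X^k=S_i$ with $i<N$. By Lemma B.2a, $X^{k+1}=S_j$ for some $j\le i+1$. By Lemma 4.1, $F(X^{k+1})\le F(S_{i+1})$. Hence $j=i+1$. The iteration is successful because $\Delta/N>\epsilon$. No successful iteration is possible from the global minimizer $S_N$. $\square$

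### B.2 Proof of Proposition 4.7

Partition $V$ as $A\cup B\cup V'$ with $|A|=|B|=b$. Take a longest fence on $V'$, and drop its first member if necessary. This gives a fence $Y_0,\dots,Y_M$ with $Y_0\subsetneq Y_1$ and $M+2\ge\ell(d-2b)$. Put
$$S_0=B,\qquad S_1=A\cup B\cup Y_0,\qquad S_{i+2}=A\cup Y_i\quad(0\le i\le M).\tag{5}$$
This is a fence. Indeed, $B$ is incomparable with every $A\cup Y_i$, and $S_1$ is comparable with $A\cup Y_i$ only if $Y_i\subseteq Y_0$, that is, only if $i=0$. By Theorem 3.3, $N=M+2\ge(1-o(1))4^{-b}W_d$.

Let $F$ be the fence function with $\Delta=1$ that equals $-1$ on the sets $V\setminus\{a\}$ for $a\in A$, and $0$ on all other sets off the fence. Every set with a nonzero value contains $A$ or $B$.

Call $X$ *typical* if $A\not\subseteq X$ and $X\cap B\notin\{\emptyset,B\}$. At least a fraction $1-3\cdot2^{-b}$ of all sets are typical.

Consider an iteration from $X$ to $Y$, where $X$ is typical or $X=V\setminus\{a\}$ with $a\in A$. In the first case, $F(X)=0$ and $X$ is contained in some $V\setminus\{a\}$. In the second case, $F(X)=-1$ and $X\supseteq S_0$. With $Q$ as in Lemma 4.1, we get $Q(Y)\le-1$ and $Q(Y)\le-3$, respectively. In both cases,
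$$F(X\cup Y)+F(X\cap Y)\le Q(X)+Q(Y)=F(X)+Q(Y)<0.\tag{6}$$

Suppose that $Y=S_j$ with $j\ge2$. Then $X\cap Y$ contains neither $A$ nor $B$, so its value is $0$. The set $X\cup Y$ contains $A$ and meets $B$, so its value is $0$ unless it equals $S_1$. It does not equal $S_1$: in the first case it does not contain $B$, and in the second case it equals $V$. This contradicts (6).

Since $F(Y)\le Q(Y)$, a typical set moves to $S_0$, to $S_1$, or to some $V\setminus\{a\}$. A set $V\setminus\{a\}$ moves to $S_0$ or $S_1$. From there, the proof of Theorem 4.5c shows that the run visits all remaining members of the fence. Its length is at least $N$. $\square$

### B.3 Proof of Proposition 4.8

Use the fence (5) with $b=1$. For large $d$, the sets $Y_i$ are nonempty. So $S_0$ is a singleton, and all other members have at least two elements. Let $F$ be the fence function with $\Delta=\rho/3$ that vanishes off the fence.

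At $x^0=0$, we have $\partial h_L(0)=B(H)$. By Proposition 2.2a,
$$\min_{s\in B(H)}\phi_s(z)=\psi(z):=f_L(z)+\tfrac\rho2\|z\|^2.$$
By (2), $z^0$ therefore minimizes $\psi$ on $[0,1]^d$. Note that $\psi(\mathbb 1_{S_0})=-\rho/2$.

Suppose that $S_0$ is not a level set of a point $z$, and let $u$ be the second largest entry of $z$. For $t\ge u$, the set $\{z>t\}$ has at most one element and so has value $0$. Hence
$$\psi(z)\ge-4\Delta u+\rho u^2\ge-\tfrac49\rho>-\tfrac12\rho.$$
It follows that $S_0$ is a level set of $z^0$. The rounded set $X^1$ is comparable with $S_0$ and has value at most $F(S_0)$. Thus $X^1\in\{S_0,S_1\}$.

Now let $X^k=S_i$ with $i<N$. By Proposition 2.2, some $s\in\partial h_L(x^k)$ agrees with $H$ on $S_i$ and $S_{i+1}$. For small $\gamma>0$,
$$\phi_s\big((1-\gamma)\mathbb 1_{S_i}+\gamma\mathbb 1_{S_{i+1}}\big)\le F(S_i)-\gamma\Delta/N+\tfrac\rho2\gamma^2d<F(S_i).$$
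So $F(X^{k+1})\le f_L(z^k)\le\phi_{s^k}(z^k)<F(S_i)$, and the iteration is successful. By Lemma B.2b, $X^{k+1}$ is $S_{i+1}$ or $S_{i+2}$. The run therefore has length at least $N/2\ge(\frac18-o(1))W_d$. $\square$

### B.4 Proof of Proposition 4.9

Michel & Scott (2024, Theorem 2.1) construct a graph on $n=8m+4$ vertices, with integer edge weights $w_{uv}$ of absolute value at most $2\cdot8^{m+1}$, and an initial cut. From this cut, the unique sequence of improving single-vertex flips that ends in a locally maximum cut has length $\Omega(3^m)$. We simulate each flip through an intermediate state. Related encodings appear in Cohen et al. (2020).

Let $V$ contain two elements $v^+,v^-$ for each vertex $v$, so that $d=2n$. For $x=\mathbb 1_X$, define
$$E(X)=\sum_{uv}w_{uv}(x_{u^+}-x_{u^-})(x_{v^+}-x_{v^-}),$$
$$\Pi(X)=(|X|-n)(|X|-n-1)+\sum_v(1-x_{v^+})(1-x_{v^-}).$$
Put $\omega=\sum_{uv}|w_{uv}|$ and $F=E+(4\omega+1)(\Pi-\Pi(\emptyset))$. This is a normalized quadratic function whose coefficients are integers of $O(d)$ bits. Moreover, $|E|\le\omega$, and $\Pi$ takes non-negative integer values.

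The sets with $\Pi=0$ are of two kinds. Those of size $n$ contain one element of each pair and encode cuts. On them, $E$ equals $\sum_{uv}w_{uv}$ minus twice the cut value. Those of size $n+1$ are unions of two cuts that differ by one flip. On them, $E$ is the average of its values on the two cuts.

Start at the initial cut, and consider an iteration from $X$ to $Y$ with $\Pi(X)=0$. By Lemma B.1, the inequalities (3) hold with $e=0$. Since the penalty exceeds $4\omega$, they force
$$\Pi(Y)=\Pi(X\cup Y)=\Pi(X\cap Y)=0.$$
Thus $|X\cup Y|-|X\cap Y|\le1$, so $X$ and $Y$ differ in at most one element.

A successful iteration from a cut therefore moves to its union with a strictly better neighbouring cut. By Lemma 4.1, the next iteration is also successful, and it must move to that better cut. Again by Lemma 4.1, the run cannot stop at a cut that has an improving flip. The run thus traces a sequence of improving flips that ends in a locally maximum cut. Its length is $\Omega(3^m)=\Omega(3^{d/16})$. $\square$
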